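\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for the Black-box Optimizer\\ with Implicit Natural Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian search with an adaptive covariance matrix is a standard tool of black-box optimization. Lyu and Tsang showed that their implicit natural gradient framework with full matrix update converges at the rate $\mathcal{O}(\log T/T)$. This paper proves their theorem, with the same constants, from a tangent inequality in one real variable and the expansion of one square. The proof uses no KL-divergence, no exponential-family duality and no derivative with respect to a matrix square root. A few more lines give their two black-box rates, repairing a moment bound and relaxing a hypothesis that cannot be met as stated. As a supplement, we reduce the explicit dimension factor for one sample per iteration from $d^2$ to $d$.
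\end{abstract}

\section{Introduction}

In black-box optimization, a function $f:\R^d\to\R$ has to be minimized although nothing but its values can be observed. Hyper-parameter tuning and policy search are typical examples.

Evolution strategies such as CMA-ES~\cite{cma} and NES~\cite{nes} draw their queries from a Gaussian distribution and adapt its mean and covariance. Khan et al.~\cite{van} derived an additive update of the inverse covariance from mirror descent. Lyu and Tsang~\cite{ingo} developed such an update into the implicit natural gradient optimizer (INGO). Their main result~\cite[Theorem~4]{ingo} is an $\mathcal{O}(\log T/T)$ rate for a general stochastic framework, and their Theorem~5 is its black-box version. The proof of the main result passes through six lemmas. It treats the KL-divergence as a Bregman divergence in the mean parameters, establishes a three-point inequality, cancels the trace and log-determinant terms, and changes variables to the square root of the covariance.

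We know of no other proof of this theorem. Later analyses concern different algorithms. Ye et al.\ treat a multi-objective variant~\cite{asmg}, and a sharpness-aware variant with diagonal covariance and bounded iterates~\cite{sabo}. Lyu et al.~\cite{casbo} modify the mean step and obtain an $\mathcal{O}(d^2/\sqrt T)$ rate without strong convexity. The recent work~\cite{es} studies projected Euclidean gradient steps on an entropy-regularized objective.

The closest technique comes from online learning. Logarithmic regret through a telescoping squared distance goes back to Hazan et al.~\cite{hak}. Van der Hoeven et al.~\cite{ew} bound the regret of the same Gaussian recursion on quadratic losses, and Lattimore~\cite[Eq.~(10.2)]{bco} does so by expanding a square. We use this expansion and claim no credit for it, nor for the accompanying practice of measuring the gradient in the covariance norm. Those bounds do not give the theorem by themselves, because INGO follows the gradient of a smoothed function that changes at every step. We connect that gradient to $f$ by shrinking the search distribution toward the minimizer. The resulting inequality also occurs inside Lemma~4 of~\cite{ingo}, where it is derived by matrix calculus. Our estimate for the decay of the covariance follows~\cite{ingo} as well.

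The paper makes three contributions.
\begin{itemize}
\item We prove the main theorem of~\cite{ingo} in half a page and without auxiliary lemmas. The constants are unchanged, $f$ need not be differentiable, and the assumption on the noise is weaker.
\item We obtain both black-box theorems of~\cite{ingo} as special cases. The rate for orthogonal sampling, previously stated for isotropic Gaussians, now holds for full covariance matrices.
\item We show that a single sample per iteration already gives the rate $\mathcal{O}(d\log T/T)$. This result is not needed for the first two.
\end{itemize}

\section{Notation and Symbols}

We write $\|\cdot\|_2$ for the Euclidean norm of a vector and the spectral norm of a matrix. The Euclidean and Frobenius inner products are both written $\ip{\cdot}{\cdot}$, and $\|\cdot\|_F$ is the Frobenius norm. For a symmetric matrix $Y$, the sum of the absolute eigenvalues is $\|Y\|_{tr}$. The positive semi-definite and positive definite cones are $\mathcal{S}^{+}$ and $\mathcal{S}^{++}$. For $C\in\mathcal{S}^+$, let $\|x\|_C^2:=\ip{x}{Cx}$ and let $C^{1/2}\in\mathcal{S}^+$ be the square root of $C$. The letter $z$ always stands for a standard Gaussian vector in $\R^d$.

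\section{Implicit Natural Gradient Optimization}

\subsection{Optimization with Gaussian Sampling}

The method works with the relaxed objective
\[
J(\mu,\Sigma):=\E f(\mu+\Sigma^{1/2}z),\qquad \mu\in\R^d,\quad \Sigma\in\mathcal{S}^+,
\]
which is taken to be finite. Note that $J(\mu,0)=f(\mu)$. As in~\cite{ingo}, strong convexity refers to the parameters $(\mu,\Sigma^{1/2})$. That is, $J$ is \emph{$\gamma$-strongly convex} if $J(\mu,S^2)-\frac\gamma2(\|\mu\|_2^2+\|S\|_F^2)$ is a convex function of $(\mu,S)\in\R^d\times\mathcal{S}^+$.

For $\Sigma\in\mathcal{S}^{++}$, the Gaussian density can be differentiated under the integral sign, because its parameter derivatives are locally dominated by a multiple of a wider Gaussian density. Hence $J$ is smooth there even if $f$ is not, and
\begin{equation}\label{score}
\nabla_\mu J(\mu,\Sigma)=\E\big[\Sigma^{-1/2}z\,f(\mu+\Sigma^{1/2}z)\big].
\end{equation}

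\subsection{Stochastic Update}

Algorithm~\ref{alg} is the general framework of~\cite{ingo}. We abbreviate $g_t:=\nabla_\mu J(\mu_t,\Sigma_t)$ and $G_t:=\nabla_\Sigma J(\mu_t,\Sigma_t)$, the latter being a symmetric matrix. The history before iteration $t$ is $\mathcal{F}_t$. The matrix $\widehat G_t$ may be biased, and it may depend on the same samples as $\widehat g_t$.

\begin{algorithm}[ht]
\caption{General framework of Lyu and Tsang}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $\beta>0$, \ $0<b\le\gamma/2$, \ $\mu_1\in\R^d$, \ $\Sigma_1\in\mathcal{S}^{++}$ with $\|\Sigma_1\|_2\le\rho$.
\FOR{$t=1,\dots,T$}
\STATE Obtain $\widehat g_t$ and $\widehat G_t$ with $\E[\widehat g_t\mid\mathcal{F}_t]=g_t$ and $bI\preceq\widehat G_t\preceq\frac\gamma2I$.
\STATE $\Sigma_{t+1}^{-1}=\Sigma_t^{-1}+2\beta\widehat G_t$.
\STATE $\mu_{t+1}=\mu_t-\beta\Sigma_{t+1}\widehat g_t$.
\ENDFOR
\end{algorithmic}
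\end{algorithm}

Every iteration adds at least $2\beta bI$ to the inverse covariance. Therefore
\begin{equation}\label{decay}
\Sigma_{t+1}\preceq\Sigma_t\preceq\rho_tI,\qquad\text{where}\quad\rho_t:=\frac{1}{\rho^{-1}+2\beta b(t-1)}.
\end{equation}

\section{Convergence Rate}

All assumptions involving $t$ are made for $1\le t\le T$. The proofs are in the appendix.

\medskip\noindent\textbf{General Stochastic Case:} The following statement contains Theorem~4 of~\cite{ingo}.

\begin{theorem}\label{main}
Let $f$ be convex with minimizer $\mu^*$, and let $J$ be $\gamma$-strongly convex. In Algorithm~\ref{alg}, assume $\|G_t\|_{tr}\le B_1$ and $\|\mu_1-\mu^*\|^2_{\Sigma_1^{-1}}\le R$. For the noise, assume $\E\|\widehat g_t\|_2^2\le\B$, or merely
\begin{equation}\label{noise}
\E\|\widehat g_t\|^2_{\Sigma_{t+1}}\le\B\rho_t .
\end{equation}
Then
\[
\frac1T\sum_{t=1}^T\E f(\mu_t)-f(\mu^*)\le U_T(\B):=\frac{2bR+2b\beta\rho(4B_1+\beta\B)+(4B_1+\beta\B)(1+\log T)}{4\beta bT}.
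\]
\end{theorem}

\noindent\textbf{Remark:} The bound $U_T(\B)$ is exactly that of~\cite{ingo}. The first noise assumption is the original one, and it implies~\eqref{noise} by~\eqref{decay}. In the proof, identity~\eqref{square} takes the place of Lemmas~1 and~2 of~\cite{ingo} and of the completion of the square in their Lemma~4. The matrix chain rule in that lemma becomes the derivative of $s^2$. Their Lemma~3 is not needed, and their Lemmas~5 and~6 take one line each.

\medskip\noindent\textbf{Black-box Case:} Fix $1\le N\le d$. At iteration $t$, draw pairwise orthogonal vectors $z_1,\dots,z_N$ independently of $\mathcal{F}_t$, each with marginal distribution $\mathcal{N}(0,I)$~\cite{orth}. Set
\begin{equation}\label{estimator}
\widehat g_t=\frac1N\sum_{i=1}^N\Sigma_t^{-1/2}z_i\,h_t(z_i),\qquad h_t(z):=f(\mu_t+\Sigma_t^{1/2}z)-f(\mu_t).
\end{equation}
For $N=1$ this is the estimator in Theorem~5 of~\cite{ingo}.

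That theorem assumes that $f$ is $L$-Lipschitz on $\R^d$. However, strong convexity of $J$ makes $f=J(\cdot,0)$ strongly convex on $\R^d$, so the two assumptions cannot hold together. The same conflict is known for stochastic gradient descent~\cite{hogwild}. We therefore constrain only the slope between the points that are queried,
\[
Q_t:=\frac{|f(x_t)-f(\mu_t)|}{\|x_t-\mu_t\|_2},\qquad x_t:=\mu_t+\Sigma_t^{1/2}z_1 .
\]

\begin{theorem}\label{black}
Use the estimator~\eqref{estimator} in Theorem~\ref{main}, and replace the noise assumption by $\E Q_t^4\le L^4$. Then
\[
\frac1T\sum_{t=1}^T\E f(\mu_t)-f(\mu^*)\le U_T\!\left(\frac{L^2(d+3)^2}{N}\right).
\]
\end{theorem}

\noindent\textbf{Remark:} The Lipschitz condition implies $Q_t\le L$, so Theorem~\ref{black} contains both black-box results of~\cite{ingo}. Taking $N=1$ gives their Theorem~5, whose bound is at least $U_T(L^2(d+4)^2)=\mathcal{O}(d^2\log T/T)$. Taking $N=d$ gives their theorem on orthogonal sampling, whose bound is at least $U_T(L^2(d+4)^2/d)=\mathcal{O}(d\log T/T)$. The restrictions $\Sigma_t=\sigma_t^2I$, $\widehat G_t=bI$ and $\rho=1/d$ made there are no longer needed. (We read their condition $Z^\top Z=I$ as pairwise orthogonality, since Gaussian vectors do not have unit length.) As in~\cite{ingo}, the symbol $\mathcal{O}$ hides $B_1$ and the other parameters, which may themselves depend on $d$.

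The weighted norm in~\eqref{noise} matters here. Lemma~7 of~\cite{ingo} bounds the larger quantity $\E\|\Sigma_{t+1}\|_2\|\widehat g_t\|_2^2$, and that bound fails for ill-conditioned $\Sigma_t$. Appendix~\ref{test} gives a counterexample. It also shows that the assumptions of Theorems~\ref{black} and~\ref{linear} can be met with constants independent of $T$.

\medskip
A second use of the tangent inequality saves a factor of $d$.

\begin{theorem}\label{linear}
Use the estimator~\eqref{estimator} in Theorem~\ref{main}, and replace the noise assumption by $\E\|\nabla f(x_t)\|_2^2\le L^2$. Then
\[
\frac1T\sum_{t=1}^T\E f(\mu_t)-f(\mu^*)\le U_T\!\left(\frac{(2d+4)L^2}{N}\right)+\frac{2d\rho B_1^2(1+2\beta b\rho)}{bNT}.
\]
\end{theorem}

\noindent\textbf{Remark:} A convex function is differentiable almost everywhere, so no smoothness is assumed. Shamir~\cite{shamir} saved a factor of $d$ by applying concentration of measure to a symmetric difference, and Dorn et al.~\cite{dorn} use a Poincar\'e inequality for the same purpose. For a one-sided difference such as~\eqref{estimator}, the second moment can have order $d^2$ in general~\cite{duchi,shamir}. Here the bound on $G_t$ controls the mean of $h_t$, which is the source of that loss.

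\section{Conclusions}

We derived the convergence theorem of Lyu and Tsang from a scalar tangent inequality and a telescoping squared distance. Information geometry motivates the update, but its analysis does not require it. Keeping the noise in the covariance norm turns the black-box rates into special cases of the general theorem. As in~\cite{ingo}, the results concern the framework with $bI\preceq\widehat G_t\preceq\frac\gamma2I$ and bounded $\|G_t\|_{tr}$. They do not cover the normalized updates used in the experiments of that paper.

\appendix

\section{Proof of Theorem~\ref{main}}

\begin{proof}
Put $e_t:=\mu_t-\mu^*$ and $D_t:=\|e_t\|^2_{\Sigma_t^{-1}}$.

\smallskip\noindent\textbf{Tangent inequality.} Shrink the search distribution toward $\mu^*$ by setting
\[
\varphi(s):=J(\mu^*+se_t,\;s^2\Sigma_t),\qquad s\ge0 .
\]
This path is a straight line in the parameters $(\mu,\Sigma^{1/2})$, so $\varphi(s)-\frac\gamma2s^2\|e_t\|_2^2$ is convex. Its tangent at $s=1$, evaluated at $s=0$, gives $\varphi(1)-\varphi(0)\le\varphi'(1)-\frac\gamma2\|e_t\|_2^2$. Here $\varphi(0)=f(\mu^*)$, $\varphi(1)\ge f(\mu_t)$ by Jensen's inequality, and $\varphi'(1)=\ip{g_t}{e_t}+2\ip{G_t}{\Sigma_t}$. With orthonormal eigenvectors $u_i$ and eigenvalues $\lambda_i$ of $G_t$, \eqref{decay} gives $\ip{G_t}{\Sigma_t}=\sum_i\lambda_i\|u_i\|^2_{\Sigma_t}\le B_1\rho_t$. Hence
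\begin{equation}\label{tangent}
f(\mu_t)-f(\mu^*)\le\ip{g_t}{e_t}-\tfrac\gamma2\|e_t\|_2^2+2B_1\rho_t .
\end{equation}

\noindent\textbf{Expansion of the square.} Since $e_{t+1}=e_t-\beta\Sigma_{t+1}\widehat g_t$ and $\Sigma_{t+1}^{-1}=\Sigma_t^{-1}+2\beta\widehat G_t$,
\begin{equation}\label{square}
D_{t+1}=D_t-2\beta\Big(\ip{\widehat g_t}{e_t}-\|e_t\|^2_{\widehat G_t}\Big)+\beta^2\|\widehat g_t\|^2_{\Sigma_{t+1}} .
\end{equation}

\noindent\textbf{Summation.} We have $\rho^{-1}I\preceq\Sigma_{t+1}^{-1}\preceq\Sigma_1^{-1}+\beta\gamma tI$, so~\eqref{noise} makes every $\widehat g_t$, and hence every $e_t$, square integrable. Conditioning on $\mathcal{F}_t$ gives $\E\ip{\widehat g_t}{e_t}=\E\ip{g_t}{e_t}$. Since $\|e_t\|^2_{\widehat G_t}\le\frac\gamma2\|e_t\|_2^2$, the expectations of \eqref{tangent} and~\eqref{square} combine to
\begin{equation}\label{step}
\E f(\mu_t)-f(\mu^*)\le\frac{\E D_t-\E D_{t+1}}{2\beta}+2B_1\rho_t+\frac\beta2\,\E\|\widehat g_t\|^2_{\Sigma_{t+1}} .
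\end{equation}
Sum over $t$, using~\eqref{noise}, $D_1\le R$, $D_{T+1}\ge0$ and $\sum_{t=1}^T\rho_t\le\rho+\sum_{k=1}^{T-1}\frac1{2\beta bk}$. The result is
\[
\sum_{t=1}^T\big(\E f(\mu_t)-f(\mu^*)\big)\le\frac R{2\beta}+\frac{4B_1+\beta\B}{2}\left(\rho+\frac{1+\log T}{2\beta b}\right)=T\,U_T(\B).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{black}}

\begin{proof}
The estimator is conditionally unbiased by~\eqref{score} and $\E z_i=0$. By $\Sigma_{t+1}\preceq\Sigma_t$ and the orthogonality of the $z_i$,
\begin{equation}\label{cancel}
\E\|\widehat g_t\|^2_{\Sigma_{t+1}}\le\E\|\Sigma_t^{1/2}\widehat g_t\|_2^2=\frac1N\,\E\big[\|z_1\|_2^2\,h_t(z_1)^2\big].
\end{equation}
By~\eqref{decay}, $h_t(z_1)^2\le\rho_tQ_t^2\|z_1\|_2^2$. The Cauchy--Schwarz inequality and the chi-square moment $\E\|z\|_2^8=d(d+2)(d+4)(d+6)\le(d+3)^4$ now bound~\eqref{cancel} by $\rho_tL^2(d+3)^2/N$. Thus~\eqref{noise} holds with $\B=L^2(d+3)^2/N$, and Theorem~\ref{main} applies.
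\end{proof}

\section{Variance Reduction}

This section proves Theorem~\ref{linear}. We use the Gaussian Poincar\'e inequality~\cite[Section~4.1]{bgl}: if $h:\R^d\to\R$ is locally Lipschitz, $\E|h(z)|<\infty$ and $\E\|\nabla h(z)\|_2^2<\infty$, then $\E h^2\le(\E h)^2+\E\|\nabla h\|_2^2$. The next lemma combines it with a standard integration by parts.

\begin{lemma}\label{weighted}
Every such $h$ satisfies $\E[\|z\|_2^2h^2]\le(2d+4)\,\E\|\nabla h\|_2^2+2d\,(\E h)^2$.
\end{lemma}

\begin{proof}
If $h$ is bounded, Gaussian integration by parts gives
\[
\E[\|z\|_2^2h^2]=d\,\E h^2+2\,\E[h\ip{z}{\nabla h}]\le d\,\E h^2+\tfrac12\E[\|z\|_2^2h^2]+2\,\E\|\nabla h\|_2^2 .
\]
Hence $\E[\|z\|_2^2h^2]\le2d\,\E h^2+4\,\E\|\nabla h\|_2^2$. Truncating $h$ to $[-k,k]$ increases neither $|h|$ nor $\|\nabla h\|_2$, so this inequality extends to unbounded $h$ by monotone convergence. Finally, apply the Poincar\'e inequality to $\E h^2$.
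\end{proof}

\begin{proof}[Proof of Theorem~\ref{linear}]
Condition on $\mathcal{F}_t$, and write $\E_z$ for the expectation over $z$. The function $\psi(s):=J(\mu_t,s^2\Sigma_t)$ is convex for $s\ge0$. Jensen's inequality and the tangent at $s=1$ give
\[
0\le\E_zh_t=\psi(1)-\psi(0)\le\psi'(1)=2\ip{G_t}{\Sigma_t}\le2B_1\rho_t .
\]
The function $h_t$ is convex, hence locally Lipschitz, and $\|\nabla h_t(z_1)\|_2^2\le\rho_t\|\nabla f(x_t)\|_2^2$ almost surely. Apply Lemma~\ref{weighted} conditionally, take expectations and use~\eqref{cancel}:
\[
\E\|\widehat g_t\|^2_{\Sigma_{t+1}}\le\frac{(2d+4)L^2}{N}\,\rho_t+\frac{8dB_1^2}{N}\,\rho_t^2 .
\]
In particular~\eqref{noise} holds for a finite $\B$, so~\eqref{step} is valid. Insert the last bound in~\eqref{step} and sum as before. The terms without $\rho_t^2$ add up to at most $T\,U_T((2d+4)L^2/N)$. Since
\[
\sum_{t\ge1}\rho_t^2\le\rho^2+\int_0^\infty\frac{\mathrm{d}u}{(\rho^{-1}+2\beta bu)^2}=\rho^2+\frac{\rho}{2\beta b},
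\]
the remaining terms add up to at most $2d\rho B_1^2(1+2\beta b\rho)/(bN)$.
\end{proof}

\section{Test Problems}\label{test}

The two examples below support the remarks in Section~4. None of the proofs depends on them.

\medskip\noindent\textbf{A problem that meets the assumptions.} Let $f(x)=\frac12\|x\|_2^2$. Then $J(\mu,S^2)=\frac12(\|\mu\|_2^2+\|S\|_F^2)$, so $\gamma=1$ and $B_1=d/2$. Take $N=1$, $\Sigma_1=\rho I$ and $\widehat G_t=bI$ with $b=\frac12$. Then $\Sigma_t=\rho_tI$, and with $\eta_t:=\beta\rho_{t+1}$ and a fresh sample $z$,
\[
\mu_{t+1}=(I-\eta_tzz^\top)\mu_t-\tfrac12\eta_t\sqrt{\rho_t}\,\|z\|_2^2\,z .
\]
For a unit vector $v$, the quantity $\E\|(I-\eta zz^\top)v\|_2^4=1-4\eta+\mathcal{O}(\eta^2)$ is a polynomial in $\eta$ that does not depend on $v$. It is therefore at most $1$ at $\eta=\eta_t$ for all large $t$. Since $\sum_t\eta_t\sqrt{\rho_t}<\infty$, Minkowski's inequality gives $\sup_t\E\|\mu_t\|_2^4<\infty$. Both $Q_t$ and $\|\nabla f(x_t)\|_2$ are at most $\|\mu_t\|_2+\sqrt\rho\,\|z\|_2$. Hence a single finite $L$ serves in Theorems~\ref{black} and~\ref{linear} for every $T$.

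\medskip\noindent\textbf{A counterexample to the unweighted moment bound.} Lemma~7 of~\cite{ingo} asserts that $\E\|\Sigma_{t+1}\|_2\|\widehat g_t\|_2^2\le L^2\|\Sigma_t\|_2(d+4)^2$ when $f$ is $L$-Lipschitz and $N=1$. Its proof needs $\|\Sigma_{t+1}\|_2\|\Sigma_t^{-1}\|_2\le1$, which does not follow from $\Sigma_{t+1}\preceq\Sigma_t$. Let $d=2$, let $f(x)$ be the first coordinate of $x$, and take $\Sigma_t=\mathrm{diag}(1,10^{-2})$ and $2\beta\widehat G_t=I$. Then $L=1$ and $\|\Sigma_{t+1}\|_2=\frac12$. Writing $z=(\xi,\zeta)$, we get $\widehat g_t=(\xi^2,10\xi\zeta)$. The left side equals $(3+100)/2=51.5$, whereas the right side equals $36$.

\end{document}
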